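# Data-Dependent Dimension Reduction in $\ell_p$ with Applications to Worst-Case Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a dimension reduction algorithm for every $\ell_p$ norm, $1\le p<\infty$, that preserves distances to a random data point within a factor $1\pm\varepsilon$ with probability $1-\delta$. It uses $\tilde O(1/\delta)\cdot\mathrm{poly}(1/\varepsilon)$ samples and output coordinates, for every data distribution and ambient dimension. The best such dimension previously known to us for $\ell_1$ was exponential. The algorithm samples coordinates by their empirical sensitivity, a notion introduced for pruning neural networks, and replaces whatever the sample fails to explain by a single number. We prove that the exponent of $1/\delta$ is optimal for every $p\neq2$, for both the dimension and the sample size. The analysis also shows that preserving all distances among $n$ points of $\ell_1$ can require $n^{1-O(\varepsilon\log(1/\varepsilon))}$ dimensions, improving the bound $n^{1-O(1/\log(1/\varepsilon))}$.

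## 1 Introduction

The Johnson–Lindenstrauss lemma is the standard tool for shrinking high-dimensional data. A random projection to $O(\varepsilon^{-2}\log(1/\delta))$ coordinates preserves all but a $\delta$ fraction of Euclidean distances within $1\pm\varepsilon$, however large the data set is. Johnson and Lindenstrauss (1984) asked for analogues in other norms. In $\ell_1$, preserving *all* distances requires dimension polynomial in the number of points (Brinkman & Charikar, 2005). If a $\delta$ fraction may be lost, the known methods either distort distances by a constant factor or use dimension exponential in $1/\varepsilon$ and $1/\delta$.

This leaves open whether distortion $1+\varepsilon$ and dimension $\mathrm{poly}(1/\varepsilon,1/\delta)$ can be achieved together outside Euclidean space. We show that they can, in every $\ell_p$ with $p<\infty$, and we determine the optimal exponent of $1/\delta$.

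We start from the *empirical sensitivity* of Baykal et al. (2019). They score an edge of a neural network by its largest relative contribution over a small sample of inputs, and observe that the total score is controlled by the sample size. We score a coordinate by its largest relative contribution to a sampled distance. Their analysis assumes that such scores dominate the contributions of a fresh input. For general data this is false. However, the part of a fresh point that escapes the scores is almost disjointly supported from everything it will be compared with, so only its norm needs to be kept.

Our contributions are:

1. An assumption-free analysis of empirical sensitivity for distances.
2. An algorithm, Embed, whose sample size and dimension are nearly linear in $1/\delta$ and polynomial in $1/\varepsilon$.
3. Lower bounds matching both dependences on $\delta$ for every $p\ne2$, and an exponential lower bound for all data-oblivious maps, linear or not.
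4. Stronger lower bounds for the classical problem of preserving all distances.

## 2 Related Work

**Worst-case dimension reduction.** Every $n$-point subset of $\ell_p$ embeds isometrically in dimension $\binom n2$ (Ball, 1990). For $p<2$, dimension $n\cdot\mathrm{poly}(1/\varepsilon)$ suffices for distortion $1+\varepsilon$ (Newman & Rabinovich, 2013; Schechtman, 2011). For $\ell_1$, the best lower bound we know at this distortion is $n^{1-O(1/\log(1/\varepsilon))}$ (Andoni et al., 2011), which Regev (2013) reproved by an entropy argument. We use Regev's method on a variant of the diamond construction of Brinkman and Charikar. Our variant recurses along only one side of each diamond, which greatly reduces the number of points. Lee et al. (2005) give lower bounds for *linear* maps when $p\neq2$.

**Embeddings with slack.** Kleinberg et al. (2004) introduced embeddings that may lose a fraction of the pairs, built from sampled beacons. Abraham et al. (2005) transfer worst-case embedding theorems to this setting through the nearest beacon, losing a constant factor in distortion. We also use nearest beacons, but avoid that loss.

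**Oblivious maps.** Li et al. (2021) give a random linear map on $\ell_1$ that preserves a fixed distance within $1\pm\varepsilon$ with probability $1-\delta$, in dimension $2^{\mathrm{poly}(1/(\varepsilon\delta))}$. This is the closest earlier guarantee to ours. Bartal and Gottlieb (2016) treat distances in a bounded range for $p\le2$.

**Sensitivity sampling.** Sampling by sensitivity goes back to Langberg and Schulman (2010), and we take its empirical form from Baykal et al. (2019). Coordinatewise maxima over an entire point set are used by Eskenazis (2022) for additive-error embeddings when that maximum has bounded norm, and by Herold et al. (2025) for nearest neighbor search. Splitting a vector into a dominated part and an almost disjoint part is in the spirit of Kadec and Pełczyński (1962).

As far as we know, ours is the first bound for general $p$ that is near-isometric, polynomial in $1/\varepsilon$ and $1/\delta$, and independent of the size, dimension and aspect ratio of the data.

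## 3 Problem Definition

### 3.1 Notation

Fix $p\in[1,\infty)$ and let $\|\cdot\|$ be the $\ell_p$ norm. Implicit constants depend only on $p$, and $\varepsilon,\delta\in(0,1/2)$. We write $v\mathbf 1_A$ for the vector $v$ with its coordinates outside $A$ set to zero. The binary entropy function is $H_2$. Data come from an arbitrary distribution $\mathcal D$ on $\mathbb Q^d$, for example the uniform distribution on a finite set. Rationality only serves to avoid measurability questions.

### 3.2 Distributional Dimension Reduction Problem

A map $F$ into $\mathbb R^k$, $k\geq1$, *preserves* a pair $(x,y)$ if $\|F(x)-F(y)\|\in(1\pm\varepsilon)\|x-y\|$.

**Definition 1 ($(\varepsilon,\delta)$-embedding).** $F$ is an $(\varepsilon,\delta)$-embedding of $\mathcal D$ if it preserves $(x,y)$ with probability at least $1-\delta$ for independent $x,y\sim\mathcal D$.

Let $k_p(\varepsilon,\delta)$ be the least $k$ such that every $\mathcal D$, in every dimension, has an $(\varepsilon,\delta)$-embedding into $\mathbb R^k$. The problem is to decide whether $k_p$ is polynomial in $1/\varepsilon$ and $1/\delta$, and with what exponent of $1/\delta$.

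## 4 Method

### 4.1 Embed

Algorithm 1 draws a sample $\mathcal S$, scores the coordinates, and samples them in proportion to their scores. A maximum over no pairs is zero. If all scores vanish, then $m=0$ and the first block of $F$ is empty.

> **Algorithm 1: Embed$(\mathcal D,\varepsilon,\delta)$**
>
> 1. Set $\alpha=\varepsilon/42$, $t=\lceil 6\alpha^{-p}/\delta\rceil$ and $B=\lceil4/\delta\rceil$.
> 2. Draw a sample $\mathcal S$ of $t$ independent points from $\mathcal D$.
> 3. For each $j\in[d]$, set $\sigma_j=\max_{a\ne b\in\mathcal S}|a_j-b_j|/\|a-b\|$. Set $S=\sum_j\sigma_j^p$.
> 4. Set $m=\lceil27(6/\alpha)^pS\,\varepsilon^{-2}\ln(8/\delta)\rceil$. Draw $j_1,\dots,j_m$ independently with probabilities $q_j=\sigma_j^p/S$.
> 5. Draw a hash function $\pi:\mathbb Q^d\to[B]$ under which any two distinct points collide with probability at most $1/B$.
> 6. With $(u(x),r(x))=\mathrm{Split}(x)$, return
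> $$F(x)=\left(\Big(\frac{u(x)_{j_i}}{(mq_{j_i})^{1/p}}\Big)_{i=1}^m,\ \ \|r(x)\|\,e_{\pi(x)}\right)\in\mathbb R^{m}\times\mathbb R^B.$$

We call $\sigma_j^p$ the *empirical sensitivity* of coordinate $j$.

### 4.2 Splitting a Point

Algorithm 2 compares a point with its nearest sample point. Coordinates on which the two differ far more than the scores predict form the *tail* $r(x)$. What remains is the *head* $u(x)$.

> **Algorithm 2: Split$(x)$**
>
> 1. Let $b(x)$ be the point of $\mathcal S$ nearest to $x$, with ties broken lexicographically. Set $\rho(x)=\|x-b(x)\|$.
> 2. Set $T(x)=\{j:\ \alpha|x_j-b(x)_j|>\sigma_j\rho(x)\}$.
> 3. Set $r(x)=(x-b(x))\mathbf 1_{T(x)}$ and $u(x)=x-r(x)$. Return $(u(x),r(x))$.

Computing the scores takes $O(t^2d)$ arithmetic operations. Splitting a point takes $O(td)$.

## 5 Analysis

We first analyze the algorithm and then prove the lower bounds. All proofs are in Appendix A.

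### 5.1 Empirical Sensitivity Bounds

The scores are maxima over about $t^2$ pairs, but their total is nearly linear in $t$.

**Lemma 1 (Total Sensitivity).** For any $t\ge2$ points, $S=O(t\log^pt)$. If $p=1$, then $S\le t$.

For a new point $y$, let
$$E(y)=\{j:\ |y_j-a_j|>\sigma_j\|y-a\|\text{ for some }a\in\mathcal S\}$$
be the set of coordinates whose score would rise if $y$ joined the sample. This set may carry most of the mass of $y$. We only need it to be unimportant for the *other* point of the pair.

**Definition 2 (Typical Point).** The point $y$ is *typical for* $x$ if
$$\rho(x)\le\|x-y\|\qquad\text{and}\qquad\|(x-b(x))\mathbf 1_{E(y)}\|\le\alpha\rho(x).$$

**Lemma 2 (Fresh Points Are Typical).** For every fixed $x$, the probability over $\mathcal S$ and an independent $y\sim\mathcal D$ that $y$ is not typical for $x$ is at most $3\alpha^{-p}/(t+1)$.

### 5.2 Importance Sampling Bounds

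For a typical pair, the difference of the heads obeys the scores, and the tails act as if they had private coordinates.

**Lemma 3 (Distance Splitting).** Let $y$ be typical for $x$. Put $D=\|x-y\|$, $w=u(x)-u(y)$ and
$$\tilde D=\big(\|w\|^p+\|r(x)\|^p+\|r(y)\|^p\big)^{1/p}.$$
Then $|w_j|\le(4/\alpha)\sigma_jD$ for all $j$, and $|\tilde D-D|\le14\alpha D$.

This yields the main theorem, in which only one endpoint needs to be random.

**Theorem 4 (Dimension Reduction).** Algorithm 1 uses $O(\varepsilon^{-p}/\delta)$ samples and returns a map into dimension
$$k=O\!\left(\frac{\log^{p+1}(1/(\varepsilon\delta))}{\varepsilon^{2p+2}\,\delta}\right),\qquad\text{or}\qquad k=O\!\left(\frac{\log(1/\delta)}{\varepsilon^4\,\delta}\right)\text{ if }p=1.$$
For every $x\in\mathbb Q^d$,
$$\Pr_{F,\ y\sim\mathcal D}\big(F\text{ preserves }(x,y)\big)\ge1-\delta.$$
In particular, $k_p(\varepsilon,\delta)$ obeys the same bounds.

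### 5.3 Lower Bounds

Let $N=2^L$ with $L\ge1$. For $0\le a\le N$, let $P_a\in\mathbb R^N$ be the indicator vector of $\{1,\dots,a\}$. A dyadic interval $I=(a,b]\subseteq(0,N]$ with $|I|\ge2$ has a midpoint $c$, halves $I_0=(a,c]$ and $I_1=(c,b]$, and a five-point *gadget*
$$G_I=\Big\{P_a,\ P_b,\ P_c,\ P_a+P_b-P_c,\ \tfrac12(P_a+P_b)\Big\}.$$
This is a parallelogram with its center. Its sides have length $(|I|/2)^{1/p}$, and both diagonals have length $|I|^{1/p}$. The union $X_L$ of all gadgets has at most $3N$ points.

Given $F:X_L\to\mathbb R^k$, call $I$ *broken* if $F$ fails to preserve some pair in $G_I$. Define
$$\beta(F)=\frac1N\sum_{I\text{ broken}}|I|,\qquad\Delta_{(a,b]}=F(P_b)-F(P_a).$$
Let $\gamma=1$ if $p=1$, and $\gamma=1/(p\max\{p,2\})$ otherwise.

Outside Euclidean space, an unbroken gadget forces its two halves onto nearly disjoint output coordinates.

**Lemma 5 (Local Disjointness).** If $p\ne2$ and $I$ is not broken, then the coordinatewise minimum satisfies
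$$\big\|\min(|\Delta_{I_0}|,|\Delta_{I_1}|)\big\|=O(\varepsilon^\gamma|I|^{1/p}).$$
For $p=1$, the left side is at most $4\varepsilon|I|$.

**Lemma 6 (Coordinate Counting).** For each $p\neq2$ there is $c_p>0$ such that every $F:X_L\to\mathbb R^k$ with $\beta=\beta(F)\le1/4$ satisfies the following.

- (a) If $\varepsilon^\gamma L\le c_p$, then $k\ge N/2$.
- (b) If $p=1$ and $\varepsilon\le1/14$, then $\log_2k\ge(1-2\beta-H_2(7\varepsilon))L-1$.

Two ways of weighting the gadgets give the two lower bounds.

**Theorem 7 (Dimension Lower Bound).** For every $p\ne2$,
$$k_p(\varepsilon,\delta)=\Omega\big(\min\{1/\delta,\ 2^{c_p\varepsilon^{-\gamma}}\}\big).$$
For $\varepsilon\le1/200$, we also have
$$k_1(\varepsilon,\delta)\ge\frac12\Big(\frac{\varepsilon}{160\,\delta}\Big)^{1-2\varepsilon-H_2(7\varepsilon)}.$$

**Theorem 8 (Sample Lower Bound).** Suppose an algorithm draws $t\ge0$ samples and returns a map $F$ into $\mathbb R^k$. Suppose that for every $d$ and $\mathcal D$, the map preserves $(x,y)$ with probability at least $1-\delta$ over $F$ and independent $x,y\sim\mathcal D$. Put $L=\lceil2\log_2k\rceil+3$. If $p=1$ and $\varepsilon\le1/200$, or if $p\ne2$ and $\varepsilon^\gamma L\le c_p$, then
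$$(t+1)L\ge\frac1{400\,\delta}.$$

### 5.4 Worst-Case Embeddings

Let $d_p(n,\varepsilon)$ be the least $k$ such that every $n$-point subset of $\ell_p$ has a map into $\mathbb R^k$ preserving all pairs.

**Corollary 9 (Worst-Case Dimension).** Let $n\ge6$.

- (a) For $\varepsilon\le1/14$, we have $d_1(n,\varepsilon)\ge n^{1-H_2(7\varepsilon)}/12$.
- (b) For $p\ne2$ and $\varepsilon\le(c_p/\log_2n)^{1/\gamma}$, we have
$$n/12\le d_p(n,\varepsilon)=O(\varepsilon^{-2}n\log^{p+1}n).$$

## 6 Results

**Comparison.** The table compares our bounds with the best earlier ones known to us.

| Quantity | Earlier | This paper |
|---|---|---|
| $k_1$, upper bound | $2^{\mathrm{poly}(1/(\varepsilon\delta))}$ | $O(\varepsilon^{-4}\delta^{-1}\log(1/\delta))$ |
| $k_p$ for $p\notin\{1,2\}$, upper bound | no polynomial bound | $\tilde O(\varepsilon^{-2p-2}\delta^{-1})$ |
| $d_1$, lower bound | $n^{1-O(1/\log(1/\varepsilon))}$ | $\Omega(n^{1-O(\varepsilon\log(1/\varepsilon))})$ |

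**Discussion.** Taking $\varepsilon$ to be a suitable inverse power of $\log(1/\delta)$ in Theorems 4 and 7 gives $k_p=\tilde\Theta(1/\delta)$. Thus for $p\neq2$, no bound of the form $\delta^{-a}\,\mathrm{poly}(1/\varepsilon)$ holds with $a<1$. For $\ell_1$, this remains true with an arbitrary function of $\varepsilon$ in place of the polynomial.

In the same regimes, Theorem 8 shows that polynomial dimension requires $\tilde\Omega(1/\delta)$ samples. With $t=0$, it shows that every oblivious map for $\ell_1$ needs $2^{\Omega(1/\delta)}$ dimensions at a small constant $\varepsilon$. Looking at the data therefore gives an exponential saving.

## 7 Conclusion

Empirical sensitivity gives near-isometric dimension reduction for arbitrary distributions in every $\ell_p$ with $p<\infty$. Among bounds polynomial in $1/\varepsilon$, the optimal exponent of $1/\delta$ is one whenever $p\neq2$. We have not determined the optimal power of $1/\varepsilon$. For $p\notin\{1,2\}$, our lower bounds require $\varepsilon$ to decrease polylogarithmically, so they do not settle the case of fixed $\varepsilon$.

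## A Proofs for Section 5

### A.1 Proofs for Section 5.1 (Empirical Sensitivity Bounds)

#### A.1.1 Proof of Lemma 1

Every $t$-point metric space has a graph with $O(t)$ edges, weighted by distance, in which any two points are joined by a path of length at most $\lambda=O(\log t)$ times their distance (Althöfer et al., 1993). Take such a graph on the distinct sample points. For an edge $e=\{a,b\}$, let $v^e=(a-b)/\|a-b\|$.

Summing along a short path between any two sample points $a,b$ gives
$$|a_j-b_j|\le\lambda\|a-b\|\max_e|v_j^e|.$$
Hence $\sigma_j^p\le\lambda^p\sum_e|v_j^e|^p$. Each $v^e$ is a unit vector, so summing over $j$ gives $S=O(t\lambda^p)$.

For $p=1$, the differences of sample points span a space of dimension less than $t$. By Auerbach's lemma, it has a basis of unit vectors $v^i$ in which every unit vector has coefficients in $[-1,1]$. Then $\sigma_j\le\sum_i|v_j^i|$, so $S\le t$. ∎

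#### A.1.2 Proof of Lemma 2

Draw $z_0,\dots,z_t$ independently from $\mathcal D$. Choose a uniform index $i$, set $y=z_i$, and let $\mathcal S$ consist of the other draws. This produces the correct joint distribution. We fix the draws and count the bad indices.

Let $b^*$ be the nearest point to $x$ among all $t+1$ draws, with lexicographic tie-breaking, and let $\rho^*=\|x-b^*\|$. At most one index changes the nearest point when deleted. For every other index, $b(x)=b^*$ and $\rho(x)=\rho^*\le\|x-y\|$.

Compute the scores using all $t+1$ draws. Let $E_i$ be the set of coordinates whose score strictly decreases when $z_i$ is deleted. If $y=z_i$, then $E(y)\subseteq E_i$.

A positive score is attained by some pair of indices and survives the deletion of any other index. Each coordinate therefore lies in at most two of the sets $E_i$, and
$$\sum_{i=0}^t\|(x-b^*)\mathbf 1_{E_i}\|^p\le2(\rho^*)^p.$$
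So at most $2\alpha^{-p}$ indices satisfy $\|(x-b^*)\mathbf 1_{E_i}\|>\alpha\rho^*$. In total, at most $1+2\alpha^{-p}\le3\alpha^{-p}$ indices are bad. ∎

### A.2 Proofs for Section 5.2 (Importance Sampling Bounds)

#### A.2.1 Proof of Lemma 3

For every point $z$, the definition of $T(z)$ gives
$$\|\sigma\mathbf 1_{T(z)}\|\le\alpha,\qquad|u(z)_j-b(z)_j|\le\sigma_j\rho(z)/\alpha.\tag{1}$$
This includes the case $\rho(z)=0$, where $T(z)$ is empty. Typicality and the triangle inequality give
$$\rho(x)\le D,\qquad\rho(y)\le\|y-b(x)\|\le2D,\qquad\|b(x)-b(y)\|\le4D.$$
Since $b(x),b(y)\in\mathcal S$,
$$|b(x)_j-b(y)_j|\le4\sigma_jD.\tag{2}$$
By (1) and (2), $|w_j|\le(3/\alpha+4)\sigma_jD\le(4/\alpha)\sigma_jD$. This is the first claim.

For the second, consider the triple $(w_j,\ r(x)_j,\ -r(y)_j)$. Its sum is $x_j-y_j$. Let $n_j$ be its $\ell_p$ norm, so that $\|(n_j)_j\|=\tilde D$. Select one entry of the triple, and let $g_j$ be the sum of the absolute values of the other two. Both $n_j$ and $|x_j-y_j|$ are within $g_j$ of the absolute value of the selected entry. By Minkowski's inequality,
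$$|\tilde D-D|\le2\|g\|.$$
We select the entry as follows.

- **Case $j\in T(y)$.** Select $-r(y)_j$. Here $u(y)_j=b(y)_j$, and $j\in E(y)$ with witness $b(y)$, because $\alpha<1$. Since $|u(x)_j-b(x)_j|+|r(x)_j|=|x_j-b(x)_j|$, inequality (2) gives $g_j\le|x_j-b(x)_j|+4\sigma_jD$.
- **Case $j\in T(x)\setminus E(y)$.** Then $j\notin T(y)$. Select $r(x)_j$. We get $g_j=|b(x)_j-y_j|\le\sigma_j\|y-b(x)\|\le2\sigma_jD$.
- **All other $j$.** Select $w_j$. Here $r(y)_j=0$, and $r(x)_j=0$ unless $j\in E(y)$. So $g_j\le|x_j-b(x)_j|$ on $E(y)$, and $g_j=0$ elsewhere.

Combining the cases with (1) and typicality,
$$\|g\|\le\|(x-b(x))\mathbf 1_{E(y)}\|+4D\|\sigma\mathbf 1_{T(y)}\|+2D\|\sigma\mathbf 1_{T(x)}\|\le7\alpha D.\qquad∎$$

#### A.2.2 Proof of Theorem 4

By Lemma 2, $y$ is typical for $x$ except with probability $\delta/2$. Fix such $\mathcal S$ and $y$. If $x=y$, the pair is preserved, so assume $x\ne y$. Lemma 3 gives $\tilde D\in(1\pm\varepsilon/3)D$, and in particular $D\le\frac32\tilde D$.

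If $S=0$, then $w=0$ and the empty first block is exact. Otherwise let $Y_i=|w_{j_i}|^p/q_{j_i}$ and $M=(6/\alpha)^pS$. By Lemma 3, $w_j=0$ whenever $q_j=0$, and
$$\mathbb EY_i=\|w\|^p\le\tilde D^p,\qquad0\le Y_i\le M\tilde D^p,\qquad\operatorname{Var}Y_i\le M\tilde D^{2p}.$$
Bernstein's inequality gives
$$\Pr\left(\Big|\frac1m\sum_iY_i-\|w\|^p\Big|>\frac\varepsilon3\tilde D^p\right)\le2\exp\left(-\frac{m\varepsilon^2}{27M}\right)\le\frac\delta4.$$
Also, $\pi(x)=\pi(y)$ with probability at most $\delta/4$. Outside these two events,
$$\|F(x)-F(y)\|^p=\frac1m\sum_iY_i+\|r(x)\|^p+\|r(y)\|^p\in(1\pm\varepsilon/3)\tilde D^p.$$
Thus $\|F(x)-F(y)\|\in(1\pm\varepsilon/3)^2D\subseteq(1\pm\varepsilon)D$. The failure probabilities sum to at most $\delta$.

The dimension is $m+B$, and Lemma 1 gives the stated bounds for every outcome of the sample. Averaging over $x\sim\mathcal D$ shows that some outcome $F$ is an $(\varepsilon,\delta)$-embedding. ∎

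### A.3 Proofs for Section 5.3 (Lower Bounds)

#### A.3.1 Proof of Lemma 5

Translate the images so that $F(P_a)=0$, and divide them by $(|I|/2)^{1/p}$. Let $U,V,W,Z$ be the resulting images of $P_c$, $P_a+P_b-P_c$, $P_b$ and the center. Put $V'=W-U$. Then $U$ and $V'$ are the rescaled $\Delta_{I_0}$ and $\Delta_{I_1}$, and
$$\|U\|,\|V\|,\|W-U\|,\|W-V\|\in1\pm\varepsilon,\qquad\|W\|,\|U-V\|\in(1\pm\varepsilon)2^{1/p}.$$

**Case $p=1$.** Consider real numbers $0,u,w,v$ whose convex hull has length $R$. The closed walk through them in this order has length at least $2R$. A segment of length $\ell$ inside the hull has its midpoint within $(R-\ell)/2$ of the hull's center. Applying this to the segments from $0$ to $w$ and from $u$ to $v$ gives
$$|w-u-v|\le2R-|w|-|u-v|\le|u|+|w-u|+|w-v|+|v|-|w|-|u-v|.$$
Summing over coordinates, $\|V'-V\|\le8\varepsilon$. Hence $\|U-V'\|\ge2-10\varepsilon$.

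Now sum the identity $2\min(|u|,|v|)=2|u|+2|v|-|u+v|-|u-v|$ over the coordinates of $U$ and $V'$:
$$2\|\min(|U|,|V'|)\|\le4(1+\varepsilon)-(2-2\varepsilon)-(2-10\varepsilon)=16\varepsilon.$$
Undoing the scaling gives the bound $4\varepsilon|I|$.

**Case $p>1$, $p\ne2$.** Put $q=\max\{p,2\}$. Uniform convexity (Hanner, 1956) provides $c>0$, depending only on $p$, such that
$$\|f\|,\|g\|\le1\quad\Longrightarrow\quad\|(f+g)/2\|\le1-c\|f-g\|^q.$$
Apply this to the pairs $(Z,W-Z)$ and $(Z-U,V-Z)$, each divided by $(1+\varepsilon)2^{1/p-1}$. Both averages have norm at least $1-2\varepsilon$. Therefore $\|2Z-W\|$ and $\|2Z-U-V\|$ are $O(\varepsilon^{1/q})$, and so is $\|V'-V\|$.

Following Lamperti (1958), consider
$$\phi(u,v)=|u+v|^p+|u-v|^p-2|u|^p-2|v|^p.$$
We have $\|U\pm V'\|^p=2+O(\varepsilon^{1/q})$ and $\|U\|^p,\|V'\|^p=1+O(\varepsilon)$. Hence
$$\Big|\sum_j\phi(U_j,V'_j)\Big|=O(\varepsilon^{1/q}).\tag{3}$$

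If $p>2$ and $uv\ne0$, convexity and strict superadditivity of $s\mapsto s^{p/2}$ give
$$|u+v|^p+|u-v|^p\ge2(u^2+v^2)^{p/2}>2|u|^p+2|v|^p.$$
Both inequalities reverse for $p<2$. Thus $\phi$ has constant sign and vanishes only when $uv=0$.

The function $|\phi(1,s)|/s^p$ is continuous and positive on $(0,1]$. Since $\phi(1,s)=p(p-1)s^2+O(s^4)-2s^p$, its limit at $0$ is $2$ for $p<2$ and $\infty$ for $p>2$. It is therefore bounded below by a positive constant. By homogeneity and symmetry, $|\phi(u,v)|=\Omega(\min(|u|,|v|)^p)$. With (3), this gives $\|\min(|U|,|V'|)\|=O(\varepsilon^{1/(pq)})$. ∎

#### A.3.2 Proof of Lemma 6

Call a dyadic interval *active* if it has length at least two and neither it nor any ancestor is broken. The root is active because $\beta<1$. Call a non-active half of an active interval *terminal*. We use four facts.

- The terminal intervals partition $(0,N]$.
- The terminal intervals of length greater than one are broken, so their total length is at most $\beta N$.
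- The active intervals at each of the $L$ depths have total length at most $N$.
- Every active or terminal $I$ satisfies $\|\Delta_I\|\in(1\pm\varepsilon)|I|^{1/p}$, since its endpoints lie in an unbroken gadget.

**Part (a).** Route each output coordinate $j\in[k]$ from the root to a terminal interval. At an active $I$, send $j$ to the half with the larger value of $|\Delta_{I_0}(j)|$ and $|\Delta_{I_1}(j)|$, breaking ties arbitrarily. Let $\mu_I$ be the sum of $|\Delta_I(j)|^p$ over the coordinates that reach $I$.

Fix an active $I$, and let $A_j\ge a_j$ be those two absolute values. Since $\Delta_I=\Delta_{I_0}+\Delta_{I_1}$, the mean value theorem, Hölder's inequality and Lemma 5 give
$$\mu_I-\mu_{I_0}-\mu_{I_1}\le\sum_j\big((A_j+a_j)^p-A_j^p\big)\le p\,\|a\|\,\|A+a\|^{p-1}=O(\varepsilon^\gamma|I|).$$
Summing over all active intervals,
$$\sum_{I\text{ terminal}}\mu_I\ge(1-\varepsilon)^pN-O(\varepsilon^\gamma LN).$$
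At most $k$ terminal intervals of length one receive a coordinate. The left side is therefore at most $(1+\varepsilon)^p(k+\beta N)$. Since $\varepsilon\le\varepsilon^\gamma L\le c_p$, a small enough $c_p$ forces $k+\beta N\ge3N/4$. Hence $k\ge N/2$.

**Part (b).** Define a random output coordinate $J$ and terminal interval $K$ by
$$\Pr(J=j,\ K=I)=|\Delta_I(j)|/\Lambda,$$
where the normalizing constant satisfies $\Lambda\in(1\pm\varepsilon)N$. Then $\Pr(K=I)\le2|I|/N$. So $K$ has length one with probability at least $1-2\beta$, and its Shannon entropy in bits satisfies
$$\mathsf H(K)\ge(1-2\beta)(L-1).\tag{4}$$

For an active or terminal $I$, let $\tau_I(j)$ be the sum of $|\Delta_{I'}(j)|$ over the terminal intervals $I'\subseteq I$. Then $\tau_I(j)\ge|\Delta_I(j)|$, and
$$\sum_j\big(\tau_I(j)-|\Delta_I(j)|\big)\le2\varepsilon|I|.$$
Applying this to both halves of an active $I$ and using Lemma 5,
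$$\sum_j\min\big(\tau_{I_0}(j),\tau_{I_1}(j)\big)\le6\varepsilon|I|.\tag{5}$$

Reveal $K$ in $L$ steps by walking down from the root, staying in place once $K$ is reached. Given $J=j$ and a current active interval $I$, the next step has probabilities proportional to $\tau_{I_0}(j)$ and $\tau_{I_1}(j)$. At a terminal interval the step is deterministic.

By (5), at each step the smaller of the two probabilities has expectation at most $6\varepsilon N/\Lambda\le7\varepsilon\le1/2$. The chain rule and concavity of $H_2$ give $\mathsf H(K\mid J)\le L\,H_2(7\varepsilon)$. Together with (4),
$$\log_2k\ge\mathsf H(K)-\mathsf H(K\mid J)\ge(1-2\beta-H_2(7\varepsilon))L-1.\qquad∎$$

#### A.3.3 Proof of Theorem 7

Define $\mathcal D$ by choosing a dyadic interval $I$ with $|I|\ge2$ with probability $\sqrt{|I|}/Y$, and then a uniform point of $G_I$. The normalizing constant is
$$Y=\sum_{i=1}^LN2^{-i/2}\le2.5N.$$
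For a broken $I$, two independent draws both choose $I$ and then form an unpreserved pair with probability at least $(|I|/Y^2)(2/25)$. These events are disjoint for different $I$. Every $(\varepsilon,\delta)$-embedding of $\mathcal D$ therefore satisfies
$$\beta(F)\le80N\delta.$$

For the first claim, take $L=\lfloor\min\{\log_2(1/(320\delta)),\ c_p\varepsilon^{-\gamma}\}\rfloor$. Then $\beta\le1/4$, and Lemma 6(a) gives $k\ge2^{L-1}$.

For the second, take $L=\lfloor\log_2(\varepsilon/(80\delta))\rfloor$. Then $\beta\le\varepsilon$ and $N\ge\varepsilon/(160\delta)$, and Lemma 6(b) gives the bound.

In either case, if $L<1$, the claim follows from $k\ge1$. ∎

#### A.3.4 Proof of Theorem 8

We first show that every map $X_L\to\mathbb R^k$ has $\beta>1/8$. Suppose instead that $\beta\le1/8$. Under the first hypothesis, $H_2(7\varepsilon)\le1/4$, so Lemma 6(b) gives $\log_2k\ge L/2-1>\log_2k$. Under the second, Lemma 6(a) gives $k\ge2^{L-1}>k$. Both are impossible.

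Take $R=2(t+1)$ disjoint rational translates of $X_L$. In each translate, independently choose one gadget, selecting $G_I$ with probability $|I|/(LN)$. Let $\mathcal D$ be uniform on the resulting $5R$ points.

Condition on the algorithm's random choices and its sample, which determine $F$. At least $R/2$ translates contain no sample point, and their gadgets still have the original distribution. Each of these gadgets is therefore broken with probability greater than $1/(8L)$. A broken gadget contributes at least $2/(5R)^2$ to the probability that $(x,y)$ is not preserved.

The guarantee holds for every $\mathcal D$, so it also holds on average over this random choice. Thus
$$\delta\ge\frac R2\cdot\frac1{8L}\cdot\frac2{25R^2}=\frac1{400L(t+1)}.\qquad∎$$

### A.4 Proof for Section 5.4 (Worst-Case Embeddings)

#### A.4.1 Proof of Corollary 9

Choose $N=2^L$ with $3N\le n<6N$. Then $X_L$ has at most $n$ points, and a map preserving all its pairs has $\beta=0$. The two lower bounds follow from Lemma 6(b) and Lemma 6(a), respectively.

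For the upper bound, let $\mathcal S$ be the entire point set and sample $m$ coordinates with probabilities $q_j=\sigma_j^p/S$. Every pair $x,y\in\mathcal S$ satisfies $|x_j-y_j|^p\le q_jS\|x-y\|^p$. By Bernstein's inequality and a union bound over the pairs, the map
$$x\mapsto\big(x_{j_i}/(mq_{j_i})^{1/p}\big)_{i=1}^m$$
preserves all pairs with positive probability for some $m=O(S\varepsilon^{-2}\log n)$. Lemma 1 gives $S=O(n\log^pn)$, which completes the proof. ∎
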